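\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\alph*)},leftmargin=2.5em,itemsep=4pt}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Eventual log-monotonicity and Khintchine-type inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ch\'avez and Sheng derive Khintchine-type inequalities for a symmetric random variable $X$ from log-monotonicity of $r_k(X)=k!\E[X^{2k}]/(2k)!$. We ask when this property is created by adding independent copies of $X$. Suppose $X$ has a finite Laplace transform obeying a growth condition, which covers nondegenerate finitely supported laws and tail densities $ce^{-|x|^\alpha}$ with $\alpha>1$, $\alpha\neq2$. We prove that $r_k(X_1+\cdots+X_n)$ is log-concave (log-convex) for some $n$, equivalently for all large $n$, if and only if $t\mapsto\log\E[e^{\sqrt tX}]$ has negative (positive) second derivative on $(0,\infty)$. This is also equivalent to some such sum having the Schur-concave (Schur-convex) property for all even exponents. Under the same growth condition, we determine when the Gaussian Khintchine constants are valid for all sufficiently flat coefficient vectors and all even exponents at once. If the fourth cumulant is nonzero, they are then valid for all real exponents at least $2$. For a class of heavy-tailed laws, eventual log-convexity is decided by the sign of one cumulant. An example with Gaussian tails shows that the growth condition cannot simply be dropped.
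\end{abstract}

\maketitle

\section{Introduction}

\subsection{Foreword}
Throughout, $X$ is a symmetric random variable with finite moments which is neither Gaussian nor identically zero, and $X_1,X_2,\ldots$ are independent copies of $X$. We write
\begin{align*}
S=\sum_ia_iX_i,\qquad T_n=X_1+\cdots+X_n,\qquad r_k(X)=\frac{k!\,\E[X^{2k}]}{(2k)!},
\end{align*}
and $\gamma_p=\norm{Z}_p$ for a standard Gaussian $Z$. A Khintchine-type inequality compares $\norm{S}_p$ with $\norm{S}_q$. The central limit theorem singles out $\gamma_p/\gamma_q$ as the best constant one can hope for.

For even exponents, the sequence $r_k=r_k(X)$ gives access to this constant. Nayar and Oleszkiewicz \cite{NO} call $X$ \emph{ultra sub-Gaussian} if $(r_k)$ is log-concave. They prove that in this case $\norm{S}_p\leq(\gamma_p/\gamma_q)\norm{S}_q$ for even $p\geq q$. Ch\'avez and Sheng \cite{CS} treat log-concave and log-convex sequences side by side, and obtain Schur-monotonicity of even moments together with stability estimates.

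Both kinds of log-monotonicity are \emph{preserved} by independent sums, by theorems of Walkup \cite{Walkup} and of Davenport and P\'olya \cite{DP}. We ask when they are \emph{created}.
\begin{center}
\emph{For which $X$ is the whole sequence $r_k(T_n)$ log-monotone once $n$ is large?}
\end{center}
The central limit theorem does not answer this. The Gaussian sequence is geometric, so it lies on the boundary of both classes, and a single $n$ has to serve every $k$. The answer is expressed through the functions
\begin{align*}
F(t)=\sum_{k\geq0}\frac{r_kt^k}{k!}=\E[e^{\sqrt tX}],\qquad\Lambda(t)=\log F(t),\qquad\psi(u)=\Lambda(u^2),
\end{align*}
and is summarized in Figure \ref{fig:Table}.

\begin{figure}[ht]
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
Property of all sufficiently flat sums & Condition for all $t>0$ & Theorem\\
\hline
$r_k(S)$ is log-concave & $\Lambda''(t)<0$ & \ref{thm:Main}\\
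$\norm{S}_p\leq\frac{\gamma_p}{\gamma_q}\norm{S}_q$ for all even $p\geq q$ & $t\Lambda'(t)<\Lambda(t)$ & \ref{thm:Khintchine}(b)\\
$\norm{S}_p\leq\gamma_p\norm{S}_2$ for all even $p$ & $\Lambda(t)<r_1t$ & \ref{thm:Khintchine}(a)\\
\hline
\end{tabular}
\end{center}
\caption{Equivalences for regular $X$ (Definition \ref{def:Regular}). Each row also holds with its inequalities reversed.}
\label{fig:Table}
\end{figure}

\subsection{Eventual log-monotonicity}
Our growth condition keeps the tails of $X$ away from Gaussian tails, for which $\psi'$ grows linearly.

\begin{definition}\label{def:Regular}
We call $X$ \emph{regular} if $\psi$ is finite on $\R$ and $\theta(u)=u\psi''(u)/\psi'(u)$ satisfies
\begin{align*}
\limsup_{u\to\infty}\theta(u)<1\qquad\text{or}\qquad1<\liminf_{u\to\infty}\theta(u)\leq\limsup_{u\to\infty}\theta(u)<\infty.
\end{align*}
Put $\beta=2$ in the first case, and fix any $\beta>1+\limsup\theta$ in the second. A nonzero vector $a$, of any length, is \emph{$\delta$-flat} if $\norm{a}_\infty\leq\delta\norm{a}_\beta$.
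\end{definition}

Every finitely supported $X$ is regular; see Section \ref{sec:Examples} for this and other examples. The vector $(1,\ldots,1)\in\R^n$ is $n^{-1/\beta}$-flat.

As in \cite{CS}, a random variable $Y$ has the \emph{Schur-concave property for $p$} if $\norm{\sum_ia_iY_i}_p$ is a Schur-concave function of $(a_i^2)$ for independent copies $Y_i$ of $Y$. The Schur-convex property is defined analogously.

\begin{theorem}\label{thm:Main}
Suppose $X$ is regular. The following are equivalent.
\begin{enumerate}
\item $\Lambda''(t)<0$ for all $t>0$.
\item There is $\delta>0$ such that $r_k(S)$ is log-concave for every $\delta$-flat $a$.
\item The sequence $r_k(T_n)$ is log-concave for some $n$.
\item For some $n$, the sum $T_n$ has the Schur-concave property for every even $p\geq2$.
\end{enumerate}
The same holds with $\Lambda''>0$ in \textup{(a)} and ``convex'' in place of ``concave.''
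\end{theorem}

It is asked in \cite[Remark 2.7]{CS} how the Schur-monotone property relates to log-monotonicity in the converse direction. For regular laws, the implication from (d) to (c) shows that the property, taken for all even exponents, forces log-monotonicity after finitely many convolutions.

\subsection{Heavy tails}
Let $\kappa_j$ be the $j$th cumulant of $X$, and let $m\geq2$ be the least integer with $\kappa_{2m}\neq0$. Thus $m=2$ unless $\E[X^4]=3\E[X^2]^2$. For the following class of laws with no Laplace transform, only the local part of condition (a) remains.

\begin{theorem}\label{thm:Heavy}
Suppose the ratios $\rho_k=r_{k+1}/r_k$ are nondecreasing for large $k$ and $\rho_k/k\to\infty$. Define flatness with $\beta=2$. Then the convex versions of \textup{(b)}, \textup{(c)} and \textup{(d)} in Theorem \ref{thm:Main} are each equivalent to $\kappa_{2m}>0$.
\end{theorem}

\subsection{Real exponents and Gaussian stability}
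Under regularity, the log-monotonicity which emerges is not confined to even integers.

\begin{definition}\label{def:Saddle}
Let $X$ be regular and $a\neq0$. For $p>0$, let $s>0$ be the unique solution of $\sum_ia_is\,\psi'(a_is)=p$, and define
\begin{align*}
\tau=\frac1p\sum_i(a_is)^2\psi''(a_is),\qquad\Phi(p)=\log\frac{\norm{S}_p^p}{\gamma_p^p}.
\end{align*}
\end{definition}

Note that $r_k(S)=2^{-k}e^{\Phi(2k)}$.

\begin{theorem}\label{thm:Real}
Suppose $X$ is regular and $\Lambda''$ has no zero in $(0,\infty)$.
\begin{enumerate}
\item There is $\delta>0$ such that $\Phi''(p)$ has the sign of $\Lambda''$ for every $\delta$-flat $a$ and every real $p\geq2m-2$.
\item Suppose $\kappa_4\neq0$. Then, as $\delta\to0$,
\begin{align*}
\Phi''(p)=(1+o(1))\frac{\tau-1}{2p(\tau+1)}
\end{align*}
uniformly over $\delta$-flat $a$ and real $p\geq2$. Moreover, there are $c,C>0$ depending only on $X$ such that, for all large $n$ and all real $p\geq q\geq2$,
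\begin{align*}
c\log\frac{n+p}{n+q}\leq\Big|\log\frac{\gamma_q\norm{T_n}_p}{\gamma_p\norm{T_n}_q}\Big|\leq C\log\frac{n+p}{n+q}.
\end{align*}
\end{enumerate}
\end{theorem}

The Gaussian stability bound of \cite[Theorem 1.4]{CS} is asymptotically sharp for each fixed even $p$. Part (b) gives the order of the deficit for $T_n$ uniformly in both exponents, and it does not require $(r_k)$ to be log-monotone.

\subsection{Sharp inequalities}
Unlike the Schur-monotone property, the Khintchine inequalities remain weaker than log-monotonicity after convolution.

\begin{theorem}\label{thm:Khintchine}
Suppose $X$ is regular. Consider either of the following pairs, each consisting of a condition and an inequality:
\begin{enumerate}
\item $\Lambda(t)<r_1t$ for all $t>0$, and $\norm{S}_p\leq\gamma_p\norm{S}_2$;
\item $t\Lambda'(t)<\Lambda(t)$ for all $t>0$, and $\norm{S}_p\leq\frac{\gamma_p}{\gamma_q}\norm{S}_q$ for $p\geq q$.
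\end{enumerate}
If the inequality holds for some $S=T_n$ and all positive even exponents, then the condition holds. If the condition holds, then there is $\delta>0$ such that the inequality holds for every $\delta$-flat $a$ and all exponents in $\{2,4,6,\ldots\}\cup[2m-2,\infty)$. The same is true with the condition and the moment inequality both reversed.
\end{theorem}

The constants are optimal by the central limit theorem. For random signs, sharp bounds with real $p$ and unrestricted coefficients are due to Haagerup \cite{Haagerup} for $q=2$ and to Bara\'nski, Murawski, Nayar and Oleszkiewicz \cite{BMNO} for $q=4$; see \cite{GQ} for finite-dimensional and stability versions. Theorem \ref{thm:Khintchine} restricts the coefficients but gives exact conditions on the distribution.

The function $\Lambda$ has appeared in this subject before. Gurvits \cite{Gurvits} proved that log-concavity of $(r_k)$ implies concavity of $\Lambda$. Havrilla, Nayar and Tkocz \cite[Section 5]{HNT} deduce that $X$ is ultra sub-Gaussian exactly when $F$ and \emph{all} its derivatives are log-concave. Theorem \ref{thm:Main} is a converse to Gurvits' theorem in which only $F$ itself is tested. Concavity of $\Lambda$ is also used by Bobkov, Chistyakov and G\"otze \cite[Proposition 2.5]{BCG}, and Bobkov and G\"otze \cite{BG} use exponential tilting and the bound $\Lambda(t)\leq r_1t$ to compare densities of normalized sums with the Gaussian density.

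Our question is modelled on the theorem of Odlyzko and Richmond \cite{OR} that high powers of a polynomial with positive coefficients have log-concave coefficients; see \cite{Zhang} for certain infinite series. The analogous question for $F^n$ concerns $r_k(T_n)/k!$. Removing the factorial produces both a global obstruction and a log-convex alternative.

\subsection{Outline of the paper}
Section \ref{sec:Necessary} proves that the conditions on $\Lambda$ are necessary. Section \ref{sec:Examples} gives examples. They show that the rows of Figure \ref{fig:Table} are different, that arbitrarily many convolutions may be required, and that Theorem \ref{thm:Main} can fail without regularity. Section \ref{sec:Real} contains the main estimates and proves Theorem \ref{thm:Real}. Theorems \ref{thm:Main} and \ref{thm:Khintchine} follow in Section \ref{sec:Main}. Section \ref{sec:Heavy} proves Theorem \ref{thm:Heavy} by an algebraic argument, and Section \ref{sec:Closing} lists open cases.

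\section{The Schur-monotone property and other necessary conditions}\label{sec:Necessary}

Regularity is not needed here. The proof of (c) below is the sign-change argument familiar from shock models \cite{EMP}.

\begin{lemma}\label{lem:Necessary}
Suppose $\psi$ is finite on $\R$, and fix $n\geq1$. The following statements hold, as do their reversed versions.
\begin{enumerate}
\item If $T_n$ has the Schur-concave property for all even $p$, then $\Lambda''(t)<0$ for $t>0$.
\item If $\norm{T_n}_p\leq\gamma_p\norm{T_n}_2$ for all even $p$, then $\Lambda(t)<r_1t$ for $t>0$.
\item If $\norm{T_n}_p/\gamma_p$ is nonincreasing along $p=2,4,\ldots$, then $t\Lambda'(t)<\Lambda(t)$ for $t>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $h_k=r_k(T_n)$, so that $F^n=\sum_kh_kt^k/k!$ is entire.

For (a), let $T_n'$ be an independent copy of $T_n$. Then $F(x)^nF(y)^n=\sum_kP_k(x,y)$, where
\begin{align*}
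P_k(x,y)=\frac{1}{(2k)!}\E\big[(\sqrt x\,T_n+\sqrt y\,T_n')^{2k}\big]
\end{align*}
is a homogeneous polynomial of degree $k$. By hypothesis, $P_k(1+z,1-z)$ has a local maximum at $z=0$, so its second derivative $c_k$ there is nonpositive. Differentiating $F(t+tz)^nF(t-tz)^n$ twice at $z=0$ gives
\begin{align*}
2nt^2F(t)^{2n}\Lambda''(t)=\sum_kc_kt^k.
\end{align*}
Since $X$ is not Gaussian, some $c_k$ is nonzero, and (a) follows.

In (b), the hypothesis reads $h_k\leq(nr_1)^k$. This is strict for some $k$, so $F(t)^n<e^{nr_1t}$ for $t>0$.

In (c), the hypothesis says that $h_k^{1/k}$ is nonincreasing. Fix $t>0$ and put $\lambda=n\Lambda(t)/t$. The numbers $x_k=(h_k-\lambda^k)t^k/k!$ sum to zero and are not all zero. Hence there is $K\geq1$ with $x_k\geq0$ for $k\leq K$ and $x_k\leq0$ for $k>K$, and some $x_k$ is negative. Consequently,
\begin{align*}
tF(t)^n\big(n\Lambda'(t)-\lambda\big)=\sum_kkx_k=\sum_k(k-K)x_k<0.
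\end{align*}
The reversed statements follow by reversing the signs.
\end{proof}

\section{Examples}\label{sec:Examples}

\subsection{Admissible tails}
Suppose $X$ is bounded and $\pr(X\geq\norm{X}_\infty-x)\asymp x^\nu$ as $x\downarrow0$, for some $\nu\geq0$. The case $\nu=0$ includes finite support. With $W=\norm{X}_\infty-X$, we have $\E[e^{-uW}]\asymp u^{-\nu}$ as $u\to\infty$, so
\begin{align*}
\psi''(u)\leq\frac{\E[W^2e^{-uW}]}{\E[e^{-uW}]}\leq\frac{C\,\E[e^{-uW/2}]}{u^2\,\E[e^{-uW}]}=O(u^{-2}).
\end{align*}
Thus $\theta\to0$ and $X$ is regular.

Next, let $X$ be arbitrary on a compact interval and have density $ce^{-|x|^\alpha}$ outside it. If $\alpha>1$, Laplace's method gives $\theta\to1/(\alpha-1)$, so $X$ is regular unless $\alpha=2$. If $0<\alpha<1$, then $\E[X^{2k}]=c'\Gamma((2k+1)/\alpha)+O(C^k)$, which gives $\log(\rho_{k+1}/\rho_k)\sim(2/\alpha-1)/k$. Hence Theorem \ref{thm:Heavy} applies, and $\kappa_4>0$ alone makes $r_k(T_n)$ log-convex for large $n$. If $X$ has a nonzero atom, these sums are not Gaussian mixtures. This supplies further log-convex examples, as requested in \cite[Section 4]{CS}.

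\subsection{Four-point distributions}
Let $X$ take the values $\pm1,\pm3$, with $\pr(|X|=3)=\epsilon\in(0,1)$. For $\epsilon=\frac1{12}$ we have $(r_1,r_2,r_3)=(\frac56,\frac{23}{36},\frac{37}{72})$. Thus $r_1^2>r_0r_2$ and $r_2^2<r_1r_3$, so $(r_k)$ is not log-monotone. On the other hand, $(11\cosh u+\cosh3u)^2(\psi'-u\psi'')$ equals
\begin{align*}
&\tfrac{143}2\sinh2u+22\sinh4u+\tfrac32\sinh6u-u(130+88\cosh2u+22\cosh4u)\\
&\qquad=\sum_{j\geq1}\big[9^{j+1}-(44j-66)4^j-(176j-55)\big]\frac{4^ju^{2j+1}}{(2j+1)!}.
\end{align*}
The bracket equals $48$, $80$, $1864$ for $j=1,2,3$. From then on both subtracted terms grow by a factor less than $9$ at each step, so the bracket stays positive. Since $4u^3\Lambda''(u^2)=u\psi''-\psi'$, we get $\Lambda''<0$. Therefore $T_n$ is ultra sub-Gaussian for all large $n$, although $X$ is not.

Now let $\epsilon$ vary. Let $U_2,U_1,U_0\subset(0,1)$ be the sets on which the first, second and third conditions of Figure \ref{fig:Table} hold. We have $\kappa_4=-2+32\epsilon-192\epsilon^2<0$. Also, $\psi(u)-3u-\log(\epsilon/2)$ and its derivatives are $O(e^{-2u})$ as $u\to\infty$, locally uniformly in $\epsilon$. So the three conditions hold near $0$ and near $\infty$, locally uniformly in $\epsilon$, and the sets $U_j$ are open. Integration, together with $\kappa_4<0$, gives $\overline{U_2}\subset U_1$ and $\overline{U_1}\subset U_0$, with closures taken in $(0,1)$.

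At $u=\frac35\log(1/\epsilon)$ we have $u\psi'/\psi\to\frac94>2$ as $\epsilon\to0$, so small $\epsilon$ lie outside $U_1$. Since $\frac1{12}\in U_2$, connectedness shows that neither $U_2$ nor $U_1$ is closed. Hence
\begin{align*}
U_2\subsetneq U_1\subsetneq U_0.
\end{align*}
For each $n$, the set of $\epsilon$ with $r_k(T_n)$ log-concave is closed. These sets have union $U_2$ by Theorem \ref{thm:Main}, so no finite number of them covers it. The number of convolutions required is therefore unbounded, even for four-point laws.

\subsection{Gaussian tails}\label{sec:Counter}
For $\re z>0$, let $\varphi_z(x)=(4\pi z)^{-1/2}e^{-x^2/(4z)}$. Since $\varphi_1\leq\sqrt2\varphi_2$ and $|\varphi_{1+i}|=2^{1/4}\varphi_2$, the function $3(\varphi_2-\frac12\varphi_1-\frac16\re\varphi_{1+i})$ is a probability density. For this law,
\begin{align*}
F(t)=3e^{2t}(1-w(t)),\qquad w(t)=\tfrac16e^{-t}(3+\cos t).
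\end{align*}
As $w''=\frac16e^{-t}(3+2\sin t)>0$, we have $\Lambda''<0$. Here $\theta\to1$.

The function $F^n$ is a linear combination of exponentials $e^{(2n-j+il)t}$ with $|l|\leq j\leq n$, and $|2n-j+il|^2\leq2n^2+2(n-j)^2$. After $2n$, the exponents of largest modulus are therefore $2n-1\pm i$. With $\zeta=(2n-1+i)/(2n)$, this gives
\begin{align*}
r_k(T_n)=3^n(2n)^k\Big(1-\frac n6\re\zeta^k+o(|\zeta|^k)\Big),\qquad k\to\infty.
\end{align*}
The second difference of $\log r_k(T_n)$ is thus $-\frac n6\re\big(\zeta^{k-1}(1-\zeta)^2\big)+o(|\zeta|^k)$. It takes both signs because $0<\arg\zeta\leq\pi/4$. So (a) of Theorem \ref{thm:Main} holds and (c) fails.

\section{Proof of Theorem \ref{thm:Real}}\label{sec:Real}

In this section and the next, $X$ is regular. By scaling and symmetry, we assume $\E[X^2]=1$, $\norm{a}_2=1$ and $a_i>0$. A $\delta$-flat vector then satisfies $\norm{a}_\infty\leq\delta$, because $\beta\geq2$. The positive constants $c,C$ depend only on $X$ and $\beta$ unless stated otherwise. Put $b=\kappa_{2m}/(2m)!$ and $\Theta=\sup_{u>0}\theta(u)\in[1,\infty)$. For $u>0$, define
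\begin{gather*}
\mu(u)=u\psi'(u),\qquad v(u)=u^2\psi''(u),\qquad\omega(u)=\mu(u)\min(1,u)^{2m-2},\\
d_0(u)=\psi(u)-\tfrac12u^2,\qquad d_1(u)=\tfrac12\mu(u)-\psi(u),\qquad d_2(u)=v(u)-\mu(u).
\end{gather*}
The functions $\mu$ and $\omega$ increase from $0$ to $\infty$. With $t=u^2$, we have $d_0=\Lambda-r_1t$, $d_1=t\Lambda'-\Lambda$ and $d_2=4t^2\Lambda''$. Every error term will be measured against $\omega$.

\begin{lemma}\label{lem:Basic}
The following bounds hold on $(0,\infty)$.
\begin{enumerate}
\item $\mu(\lambda u)\geq c\lambda^\beta\mu(u)$ for $0<\lambda\leq1$.
\item $|d_1|+|d_2|\leq C\omega$.
\item If $j\in\{0,1,2\}$ and $d_j$ has no zero, then $d_j$ has the sign of $b$ and $|d_j|\geq c\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
Near zero, $\psi(u)=\frac12u^2+bu^{2m}+O(u^{2m+2})$, so $\theta=1+O(u^2)$. Hence $\int_0^\infty(1+\theta-\beta)_+\frac{du}u<\infty$. Since $u\mu'/\mu=1+\theta$, this proves (a).

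As $u\to0$, we have
\begin{align}
\omega\sim u^{2m},\quad d_0\sim bu^{2m},\quad d_1\sim(m-1)bu^{2m},\quad d_2\sim4m(m-1)bu^{2m}.\label{eq:Zero}
\end{align}
For large $u$, we have $\omega=\mu\to\infty$ and
\begin{align*}
\frac{d_0'}{\mu'}=\frac{1-u/\psi'}{1+\theta},\qquad\frac{d_1'}{\mu'}=\frac{\theta-1}{2(\theta+1)},\qquad\frac{d_2}\mu=\theta-1.
\end{align*}
Regularity forces $u/\psi'$ to tend to $\infty$ or to $0$. So each of these three ratios eventually has constant sign and stays away from zero, and the last two are bounded. Integration gives (b) and (c) for large $u$, and continuity covers the remaining compact range.
\end{proof}

Let $\xi_u$ be distributed as $uX-\mu(u)$ under the tilted measure $e^{uX-\psi(u)}d\pr$. It has mean zero and variance $v(u)$.

\begin{lemma}\label{lem:Swap}
If $f\in C^{2m}(\R)$ and $|f^{(k)}|\leq1$ for $3\leq k\leq2m$, then
\begin{align*}
\big|\E f(\xi_u)-\E f(\sqrt{v(u)}Z)\big|\leq C\omega(u)\big(1+\sqrt{\mu(u)}\big).
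\end{align*}
\end{lemma}

\begin{proof}
Let $u\leq1$. For $3\leq k\leq2m$, the $k$th cumulant of $\xi_u$ is $u^k\psi^{(k)}(u)=O(u^{2m})$. Moments are polynomials in cumulants. So the moments of $\xi_u$ and $\sqrt{v(u)}Z$ of order less than $2m$ agree up to order two and otherwise differ by $O(u^{2m})$. Both moments of order $2m$ are $O(u^{2m})$. Taylor's formula gives the claim.

Let $u>1$ and $|\lambda|\leq\frac12$. For $x\in[u/2,3u/2]$, Lemma \ref{lem:Basic}(a) gives $u^2\psi''(x)\leq4\Theta\mu(2u)\leq C\mu(u)$. Therefore,
\begin{align*}
\log\E[e^{\lambda\xi_u}]=\psi(u+\lambda u)-\psi(u)-\lambda u\psi'(u)\leq C\lambda^2\mu(u).
\end{align*}
Taking $\lambda=\pm\frac12\sqrt{\mu(1)/\mu(u)}$ yields $\E|\xi_u|^3\leq C\mu(u)^{3/2}$. The same bound holds for $\sqrt{v(u)}Z$, and Taylor's formula with a cubic remainder finishes the proof.
\end{proof}

Given $p$, take $s$ and $\tau$ from Definition \ref{def:Saddle}, and put $u_i=a_is$ and
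\begin{align*}
\Psi(x)=\sum_i\psi(a_ix),\qquad A=\Psi(s)-\frac p2+p\log\frac{\sqrt p}s,\qquad\Omega=\sum_i\omega(u_i).
\end{align*}
Then $\sum_i\mu(u_i)=p$, so $\Omega\leq p$ and $0\leq\tau\leq\Theta$. Moreover,
\begin{align}
p(\tau-1)=\sum_id_2(u_i),\qquad|\tau-1|\leq C\Omega/p.\label{eq:Tau}
\end{align}
The next lemma is the main estimate. Its error is small relative to $\Omega$, even though $\Omega$ can be arbitrarily close to zero.

\begin{lemma}[Large exponents]\label{lem:Large}
For every $\varepsilon>0$ there are $p_0$ and $\delta>0$ such that, for all $\delta$-flat $a$ and all $p\geq p_0$,
\begin{align*}
|\Phi(p)-A|+\Big|p\Phi'(p)-\Phi(p)-\sum_id_1(u_i)\Big|+\Big|p^2\Phi''(p)-\frac{\sum_id_2(u_i)}{2(1+\tau)}\Big|\leq\varepsilon\Omega.
\end{align*}
\end{lemma}

\begin{proof}
Below, $o(1)$ denotes a quantity which tends to zero uniformly as $p\to\infty$ and $\delta\to0$, with no relation imposed between $p$ and $\delta$.

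\emph{Step 1: an exact formula.} For $y>-\sqrt p$ and $j=0,1,2$, put
\begin{align*}
\ell(y)=\sqrt p\log(1+y/\sqrt p),\qquad g_j(y)=\ell(y)^je^{\sqrt p(\ell(y)-y)},
\end{align*}
and put $g_j(y)=0$ otherwise. Let $Y=p^{-1/2}\sum_i\xi_{u_i}$, with independent summands. Under the measure $e^{sS-\Psi(s)}d\pr$, the variable $sS$ is distributed as $p+\sqrt pY$. Since $S$ is symmetric, for $x$ near zero we obtain
\begin{align*}
\E|S|^{p+x}=2e^{\Psi(s)-p}(p/s)^{p+x}\,\E\big[g_0(Y)e^{x\ell(Y)/\sqrt p}\big].
\end{align*}
The same formula holds for $Z$ in place of $S$, with $s,\Psi(s),Y$ replaced by $\sqrt p,p/2,Z$. Define vectors $I$ and $J(\sigma)$ in $\R^3$ by $I_j=\E g_j(Y)$ and $J_j(\sigma)=\E g_j(\sqrt\sigma Z)$. Let
\begin{gather*}
H_0(I)=\log I_0,\qquad H_1(I)=I_1/I_0,\qquad H_2(I)=I_2/I_0-(I_1/I_0)^2,
\end{gather*}
and put $\Delta_j=H_j(I)-H_j(J(1))$. Divide the two formulas, take logarithms and differentiate in $x$, with $p$ and $s$ fixed. The result is
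\begin{align}
\Phi(p)=A+\Delta_0,\qquad\Phi'(p)=\log\frac{\sqrt p}s+\frac{\Delta_1}{\sqrt p},\qquad\Phi''(p)=\frac{\Delta_2}p.\label{eq:Exact}
\end{align}

\emph{Step 2: the test functions.} On $y>-\sqrt p$, we have $g_0'=-y\ell'g_0$ and $\ell''=-p^{-1/2}(\ell')^2$. So $g_j^{(k)}$ is $g_0$ times a fixed polynomial in $y,\ell,\ell',p^{-1/2}$. Now $\ell'=e^{-\ell/\sqrt p}$ and $|y|\leq|\ell|e^{|\ell|/\sqrt p}$. Applying $e^x-1-x\geq\frac13\min(x^2,|x|)$ at $x=\ell/\sqrt p$, we find, for $p\geq1$ and $k\leq2m$,
\begin{align*}
|g_j^{(k)}|\leq C(1+|\ell|)^C\exp\Big(\frac{C|\ell|}{\sqrt p}-\frac13\min(\ell^2,|\ell|)\Big).
\end{align*}
For large $p$, it follows that $g_j\in C^{2m}(\R)$ and that these derivatives are bounded uniformly in $p$. They converge locally uniformly to the derivatives of $y^je^{-y^2/2}$.

\emph{Step 3: comparison with a Gaussian of variance $\tau$.} Lemma \ref{lem:Basic}(a) and flatness give
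\begin{align*}
p=\sum_i\mu(u_i)\geq c\Big(\frac{\norm{a}_\beta}{\norm{a}_\infty}\Big)^\beta\max_i\mu(u_i)\geq c\delta^{-\beta}\max_i\mu(u_i).
\end{align*}
Following Lindeberg's method, replace the $\xi_{u_i}$ one at a time by independent Gaussians of the same variances. Each replacement involves a function $x\mapsto g_j(y+x/\sqrt p)$, whose derivatives of orders $3,\ldots,2m$ are $O(p^{-3/2})$. By Lemma \ref{lem:Swap},
\begin{align}
|I-J(\tau)|\leq Cp^{-3/2}\sum_i\omega(u_i)\big(1+\sqrt{\mu(u_i)}\big)\leq C\big(p^{-1/2}+\delta^{\beta/2}\big)\frac\Omega p.\label{eq:Lindeberg}
\end{align}

\emph{Step 4: changing the variance.} We have $J_j'(\sigma)=\frac12\E g_j''(\sqrt\sigma Z)$. Hence Step 2 shows that, in $C^1[0,\Theta]$,
\begin{align*}
J(\sigma)\to\big((1+\sigma)^{-1/2},\,0,\,\sigma(1+\sigma)^{-3/2}\big),\qquad H_2(J(\sigma))\to\frac\sigma{1+\sigma}.
\end{align*}
By \eqref{eq:Lindeberg}, the vectors $I$ and $J(\sigma)$ eventually lie in a fixed compact convex set on which the $H_j$ are smooth. Apply \eqref{eq:Lindeberg} to $H_j(I)-H_j(J(\tau))$, and integrate the derivative of $H_j(J(\sigma))$ from $1$ to $\tau$. Together with \eqref{eq:Tau}, this yields
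\begin{align*}
|\Delta_0|+|\Delta_1|\leq C\frac\Omega p,\qquad\Delta_2=\frac{\tau-1}{2(1+\tau)}+o(1)\frac\Omega p.
\end{align*}
Insert these bounds in \eqref{eq:Exact}, and note that $p\log(\sqrt p/s)-A=\frac p2-\Psi(s)=\sum_id_1(u_i)$. Each of the three errors is $o(1)\Omega$.
\end{proof}

For bounded exponents we need an Edgeworth-type expansion of absolute moments, in the spirit of von Bahr \cite{Bahr}. We include a proof which allows arbitrary weights and lattice laws. Put
\begin{align*}
D=\sum_ia_i^{2m},\qquad Q(p)=p(p-2)\cdots(p-2m+2).
\end{align*}

\begin{lemma}[Bounded exponents]\label{lem:Bounded}
For every fixed $p_0>2m-2$, we have $\Phi/D\to bQ$ in $C^2[2m-2,p_0]$ as $\norm{a}_\infty\to0$.
\end{lemma}

\begin{proof}
Let $p$ range over a compact subset of the complex half-plane $\re p\geq2m-\frac94$. Constants may depend on this set. Write $z=1+iy$ and $M(z)=\E[e^{zS}]$. Fourier inversion of $x_+^pe^{-x}$ gives
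\begin{align}
\E|S|^p-\E|Z|^p=\frac{\Gamma(p+1)}\pi\int_\R\big(M(z)-e^{z^2/2}\big)z^{-p-1}\,dy.\label{eq:Fourier}
\end{align}
For fixed $z$, the Taylor series of $\psi$ shows that $(M(z)-e^{z^2/2})/D\to bz^{2m}e^{z^2/2}$. To pass to the limit, put $L=(\sum_ja_j^4)^{1/2}\leq\norm{a}_\infty$. Jensen's inequality gives $D\geq L^{2m-2}$, and Cauchy--Schwarz gives $\sum_ja_j^3\leq L$.

The moments of $X$ and $Z$ of order less than $2m$ agree, so
\begin{align*}
\big|\E[e^{a_jzX}]-e^{a_j^2z^2/2}\big|\leq C|a_jz|^{2m}.
\end{align*}
Let $\chi_j$ be the characteristic function of $\xi_{a_j}$, so that $|\E[e^{a_jzX}]|=e^{\psi(a_j)}|\chi_j(y)|$. Symmetrization and $\cos x\leq1-\frac{x^2}2+\frac{x^4}{24}$ give $|\chi_j(y)|^2\leq1-v(a_j)y^2+Ca_j^4y^4$. For small $\norm{a}_\infty$, both $|\E[e^{a_jzX}]|$ and $|e^{a_j^2z^2/2}|$ are therefore at most $\exp(Ca_j^2-\frac14a_j^2y^2+Ca_j^4y^4)$. Telescoping the two products gives a constant $c_0>0$ with
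\begin{align}
|M(z)-e^{z^2/2}|\leq CD|z|^{2m}e^{-y^2/8},\qquad|y|\leq c_0/L.\label{eq:Dominate}
\end{align}

For the remaining $y$, let $\Xi=\sum_j\xi_{a_j}$ have independent summands, let $\Xi'$ be an independent copy, and put $\chi=\prod_j\chi_j$. Then $|M(z)|\leq C|\chi(y)|$. By the Berry--Esseen theorem, $\Xi$ gives mass at most $CL$ to every interval of length $L/c_0$. So for $R\geq c_0/L$,
\begin{align*}
\int_{-R}^R|\chi|^2\,dy\leq e\int_\R|\chi|^2e^{-y^2/R^2}dy=e\sqrt\pi R\,\E\big[e^{-R^2(\Xi-\Xi')^2/4}\big]\leq CRL.
\end{align*}
Thus $\int_{-R}^R|\chi|\,dy\leq CR\sqrt L$. Summing over dyadic ranges of $|y|$ gives
\begin{align*}
\int_{|y|>c_0/L}|M(z)z^{-p-1}|\,dy\leq CL^{\re p+1/2}\leq CL^{2m-7/4}=o(D).
\end{align*}
The corresponding integral of $e^{z^2/2}$ is also $o(D)$.

Let $G(p)=\int_\R e^{z^2/2}z^{-p-1}dy$. By \eqref{eq:Dominate} and dominated convergence, the integral in \eqref{eq:Fourier} is $D(bG(p-2m)+o(1))$, uniformly in $p$. Integration by parts gives $G(p-2)=pG(p)$, so $G(p-2m)=Q(p)G(p)$. Since $\Gamma(p+1)G(p)/\pi=\E|Z|^p\neq0$, we conclude that
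\begin{align*}
\frac{\E|S|^p}{\E|Z|^p}=1+D\big(bQ(p)+o(1)\big)
\end{align*}
uniformly on a complex neighborhood of $[2m-2,p_0]$. As $D\to0$, taking logarithms and applying Cauchy's estimates proves the lemma.
\end{proof}

The zeros of $Q$ are real and simple, and the largest is $2m-2$. Hence
\begin{align}
Q'>0,\qquad Q''>0,\qquad(Q(p)/p)'>0\qquad\text{on }[2m-2,\infty).\label{eq:Q}
\end{align}
In each application we choose $\varepsilon$ first, then $p_0$ from Lemma \ref{lem:Large}, and finally $\delta$ small enough for both lemmas.

\subsection{Proof of (a)}
By Lemma \ref{lem:Basic}(c), the sum $\sum_id_2(u_i)$ has the sign of $b$ and absolute value at least $c\Omega$. Since $\tau\leq\Theta$, Lemma \ref{lem:Large} and \eqref{eq:Tau} give
\begin{align}
\Phi''(p)=(1+O(\varepsilon))\frac{\tau-1}{2p(\tau+1)},\qquad p\geq p_0.\label{eq:Relative}
\end{align}
For small $\varepsilon$, this has the sign of $b$, which is the sign of $\Lambda''$. Lemma \ref{lem:Bounded} and \eqref{eq:Q} give the same sign on $[2m-2,p_0]$.

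\subsection{Proof of (b)}
Now $m=2$. For $2\leq p\leq p_0$ and $\delta\to0$, Lemma \ref{lem:Bounded} gives $\Phi''\sim2bD$. The increasing function $\sum_i\mu(a_ix)$ tends to $x^2$ locally uniformly, so $s^2\to p$. By \eqref{eq:Zero} and \eqref{eq:Tau}, we get $\tau-1\sim8bpD\to0$, and hence $\frac{\tau-1}{2p(\tau+1)}\sim2bD$. Together with \eqref{eq:Relative}, this proves the asymptotic formula.

For the second claim, take $a_i=n^{-1/2}$. The derivative of $\log(\norm{S}_p/\gamma_p)$ is $(p\Phi'-\Phi)/p^2$. For $2\leq p\leq p_0$, it is asymptotic to $b/n$ by Lemma \ref{lem:Bounded}. Since $d_1'=d_2/(2u)$, the function $d_1$ has no zero. So for $p\geq p_0$, Lemmas \ref{lem:Basic} and \ref{lem:Large} show that the derivative has the sign of $b$ and absolute value comparable to $\Omega/p^2$. Finally, $n\mu(u_1)=p$ and $\min(1,u)^2\asymp\min(1,\mu(u))$, so
\begin{align*}
\frac\Omega{p^2}\asymp\frac{\min(1,p/n)}p\asymp\frac1{n+p}.
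\end{align*}
Integrating from $q$ to $p$ completes the proof.

\section{Proofs of Theorems \ref{thm:Main} and \ref{thm:Khintchine}}\label{sec:Main}

The cumulants of $S$ and $Z$ of order less than $2m$ agree, and $\E[S^{2m}]=\gamma_{2m}^{2m}+\kappa_{2m}D$. With $\Phi(0)=0$, this gives
\begin{align}
\Phi(2k)=0\quad(0\leq k<m),\qquad\operatorname{sgn}\Phi(2m)=\operatorname{sgn}b.\label{eq:Low}
\end{align}

\subsection{Proof of Theorem \ref{thm:Main}}
We treat both signs together. Assume (a), and take $\delta$ from Theorem \ref{thm:Real}(a). The second difference of $\log r_k(S)$ at $k\geq1$ is $\Phi(2k+2)-2\Phi(2k)+\Phi(2k-2)$. By \eqref{eq:Low}, it vanishes for $k<m-1$ and has the sign of $b$ for $k=m-1$. By Theorem \ref{thm:Real}(a), it has the sign of $b$ for $k\geq m$. This proves (b).

Clearly (b) implies (c). By \cite[Theorem 2.5]{CS}, a symmetric $Y$ with $r_k(Y)$ log-concave (log-convex) has the Schur-concave (Schur-convex) property for every even $p\geq2$. So (c) implies (d). Lemma \ref{lem:Necessary}(a) shows that (d) implies (a).

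\subsection{Proof of Theorem \ref{thm:Khintchine}(a)}
Necessity is Lemma \ref{lem:Necessary}(b). Conversely, suppose $d_0$ has no zero. By \eqref{eq:Low}, it suffices to show that $b\Phi(p)\geq0$ for $p\geq2m-2$. On $[2m-2,p_0]$, this follows from $\Phi(2m-2)=0$, Lemma \ref{lem:Bounded} and $Q'>0$. For $p\geq p_0$, Lemma \ref{lem:Large} reduces it to the bound $(\operatorname{sgn}b)A\geq c\Omega$.

If $d_0>0$, then $x-1\geq\log x$ at $x=s^2/p$ and Lemma \ref{lem:Basic}(c) give
\begin{align*}
A\geq\Psi(s)-\tfrac12s^2=\sum_id_0(u_i)\geq c\Omega.
\end{align*}
Suppose $d_0<0$. The point $s$ minimizes the convex function $\Psi(x)-p\log x$, so
\begin{align*}
A\leq\Psi(\sqrt p)-\frac p2=\sum_id_0(a_i\sqrt p)\leq-c\sum_i\omega(a_i\sqrt p).
\end{align*}
If $s\leq4\sqrt p$, this is at most $-c\Omega$, because $\omega$ is increasing and $\omega(4u)\leq C\omega(u)$ by Lemma \ref{lem:Basic}(a). If $s>4\sqrt p$, convexity gives $\Psi(\sqrt p)\leq\sqrt p\,\Psi'(s)=p^{3/2}/s<p/4$. Hence $A\leq-p/4\leq-\Omega/4$.

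\subsection{Proof of Theorem \ref{thm:Khintchine}(b)}
Necessity is Lemma \ref{lem:Necessary}(c). Suppose $d_1$ has no zero. Then $p\Phi'-\Phi$ has the sign of $b$ for $p\geq p_0$ by Lemmas \ref{lem:Basic}(c) and \ref{lem:Large}. It has the same sign on $[2m-2,p_0]$ by Lemma \ref{lem:Bounded} and \eqref{eq:Q}. Thus $\Phi(p)/p=\log(\norm{S}_p/\gamma_p)$ is monotone on $[2m-2,\infty)$ in the required direction. The smaller even exponents are covered by \eqref{eq:Low}.

\section{Proof of Theorem \ref{thm:Heavy}}\label{sec:Heavy}

Here $F$ is a formal power series. We use a version, with unequal factors, of the positivity theorem of Poincar\'e and P\'olya \cite{Polya}.

\begin{lemma}\label{lem:Polya}
Let $B$ be a real polynomial which is positive on $(0,\infty)$. There is $N$ such that $B(t)\prod_{j=1}^n(1+\lambda_jt)$ has nonnegative coefficients whenever $0<\lambda_j\leq1$ and $\sum_j\lambda_j\geq N$.
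\end{lemma}

\begin{proof}
Factor $B$ over $\R$, and divide the $\lambda_j$ into groups with large sums, one for each factor. Factors with nonnegative coefficients need no argument. We may therefore assume $B=1-2b_1t+b_2t^2$ with $b_1>0$ and $b_1^2<b_2$.

Let $e_k$ be the elementary symmetric polynomials in the $\lambda_j$, and put $y_k=(k+1)e_{k+1}/e_k$ for $0\leq k\leq n$. Choose a random $k$-element set $K$ with probability $\prod_{j\in K}\lambda_j/e_k$, and let $R=\sum_{j\notin K}\lambda_j$. Then $\E R=y_k$. For $k<n$,
\begin{align*}
y_ky_{k+1}=\E\Big[R^2-\sum_{j\notin K}\lambda_j^2\Big]\geq y_k^2-y_k,
\end{align*}
so $y_{k+1}\geq y_k-1$.

We must show that $e_k-2b_1e_{k-1}+b_2e_{k-2}\geq0$. If $N\geq2b_1$, this is clear for $k\leq1$ and for $k\geq n+2$. For $2\leq k\leq n+1$, put $y=y_{k-1}$. Then $y+k\geq y_0\geq N$, and
\begin{align*}
\frac{e_k-2b_1e_{k-1}+b_2e_{k-2}}{e_{k-1}}&\geq\frac yk-2b_1+\frac{b_2(k-1)}{y+1}\\
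&=\frac{(y^2-2b_1ky+b_2k^2)+y-(2b_1+b_2)k}{k(y+1)}.
\end{align*}
The quadratic form is positive definite, so the numerator is positive when $N$ is large.
\end{proof}

\subsection{Necessity}
As before, (b) implies (c), and (c) implies (d). Assume (d), and let $T_n'$ be an independent copy of $T_n$. Then
\begin{align*}
0\leq\E[T_n^{2m}]-\E\Big[\Big(\frac{T_n+T_n'}{\sqrt2}\Big)^{2m}\Big]=n\kappa_{2m}(1-2^{1-m}).
\end{align*}
Since $\kappa_{2m}\neq0$, it is positive.

\subsection{Sufficiency}
Suppose $\kappa_{2m}>0$, and define
\begin{align*}
V(t)=\sum_{k\geq0}r_{k+1}(\rho_{k+1}-\rho_k)\frac{t^k}{k!}.
\end{align*}
We have $\rho_0=\cdots=\rho_{m-2}<\rho_{m-1}$, so the first nonzero coefficient of $V$ is positive. Only finitely many coefficients are negative. Since $\rho_k/k\to\infty$, we have $\rho_{k+1}-\rho_k\geq1$ infinitely often and $r_kt^k/k!\to\infty$ for every $t>0$. Thus the partial sums of $V$ tend to $+\infty$ uniformly on compact subsets of $(0,\infty)$.

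Take a partial sum which contains all negative terms and has a positive leading coefficient. It is positive outside a compact subset of $(0,\infty)$, and later partial sums are no smaller. Therefore some partial sum $B$ is positive on all of $(0,\infty)$, and $V-B$ has nonnegative coefficients.

Discard zero coordinates, and put $w_i=a_i^2$ and $h_k=r_k(S)$. Then $\sum_kh_kt^k/k!=\prod_iF(w_it)$. For a multi-index $\alpha$ with $|\alpha|=k$, let
\begin{align*}
\pi_\alpha=k!\prod_i\frac{w_i^{\alpha_i}r_{\alpha_i}}{\alpha_i!},\qquad R_\alpha=\sum_iw_i\rho_{\alpha_i}.
\end{align*}
Comparing coefficients in the product and its first two derivatives gives $h_k=\sum_\alpha\pi_\alpha$, $h_{k+1}=\sum_\alpha\pi_\alpha R_\alpha$ and
\begin{align*}
h_{k+2}=\sum_\alpha\pi_\alpha\Big(R_\alpha^2+\sum_iw_i^2\rho_{\alpha_i}(\rho_{\alpha_i+1}-\rho_{\alpha_i})\Big).
\end{align*}
By Cauchy--Schwarz,
\begin{align}
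h_{k+2}-\frac{h_{k+1}^2}{h_k}\geq k!\sum_iw_i^{k+2}\,[t^k]\Big(V(t)\prod_{j\neq i}F(w_jt/w_i)\Big),\label{eq:Turan}
\end{align}
where $[t^k]$ extracts a coefficient.

Choose $\eta\in(0,1]$ with $\rho_k\geq\eta(k+1)$ for all $k$, and put $\lambda_j=\eta w_j/\max_lw_l$. The coefficients $f_k$ of $F(w_jt/w_i)$ satisfy $f_k\geq\lambda_jf_{k-1}$. The coefficients of $F(w_jt/w_i)/(1+\lambda_jt)$ obey $\tilde f_k=f_k-\lambda_j\tilde f_{k-1}$, so $0\leq\tilde f_k\leq f_k$ by induction. Hence $\prod_{j\neq i}F(w_jt/w_i)$ is $\prod_{j\neq i}(1+\lambda_jt)$ times a series with nonnegative coefficients.

If $a$ is $\delta$-flat, then $\sum_{j\neq i}\lambda_j\geq\eta(\delta^{-2}-1)$ for every $i$. For small $\delta$, Lemma \ref{lem:Polya} applied to $B$ shows that the right side of \eqref{eq:Turan} is nonnegative for all $k$. Thus $(h_k)$ is log-convex, which is (b).

\section{Closing remarks, borderline tails and the number of summands}\label{sec:Closing}

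\subsection{Borderline tails}
Among tail densities $ce^{-|x|^\alpha}$, Theorems \ref{thm:Main} and \ref{thm:Heavy} cover every $\alpha>0$ except $\alpha=1$ and $\alpha=2$. They also leave out Poisson-type tails, for which $\theta$ is unbounded. Section \ref{sec:Counter} shows that a criterion for general laws with Gaussian decay must involve more than the sign of $\Lambda''$. For exponential tails, we do not know whether positivity of $\Lambda''$ on its domain suffices when $(r_k)$ is log-convex from some index on.

\subsection{The number of summands}
We have not estimated the least $n$ in Theorem \ref{thm:Main}(c). In the four-point family it tends to infinity as $\epsilon$ approaches a boundary point of $U_2$ in $(0,1)$. It would be interesting to find the rate.

\end{document}
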